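\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\TCal}{\mathcal{T}}
\newcommand{\ICal}{\mathcal{I}}
\newcommand{\NCal}{\mathcal{N}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\xf}{x^{\mathrm f}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\bf\LARGE Optimal First-Order Algorithms for Monotone Games\\[.2cm]
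with Shared Constraints and No Constraint Qualification}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study generalized Nash equilibrium problems with a monotone Lipschitz pseudo-gradient, compact convex local strategy sets and smooth convex shared constraints. Standard rates for approximate KKT points grow polynomially with the norm of a Lagrange multiplier, which can be huge or fail to exist. We give an augmented Lagrangian method that \emph{halves} its penalty parameter at every stage and requires only that the constraints be feasible. Its output is $\epsilon$-stationary, and it is exactly feasible and complementary after the right-hand side is shifted by at most $\delta$. For affine constraints and small tolerances, the method uses
\[
O\Big(\frac{\ell D^2}{\epsilon}+\frac{BD}{\delta}\log\frac{GD}{\epsilon}\Big)
\]
gradient evaluations. Here $D$ bounds the diameter, $B$ bounds the norm of the constraint matrix, and $\ell$ and $G\ge\ell D$ bound the Lipschitz constant and the size of the pseudo-gradient. This bound and its extension to nonlinear constraints are optimal, up to absolute constants, among deterministic algorithms in high dimension. For $\delta=\epsilon$ the complexity is $\Theta(\epsilon^{-1}\log(1/\epsilon))$, which answers a question of Jordan, Lin and Zampetakis. In the same model, their $\epsilon$-solutions cost $\Theta(\epsilon^{-3/2})$ when no multiplier bound is imposed. As an application, a feasible linear program with box constraints and equalities $Ax=b$ is solved to relative accuracy $\eta$ with $O(\|A\|\chi\log^2(1/\eta))$ matrix-vector products, given a bound $\chi$ on a condition measure that depends on $A$ alone.
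\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), the choices of the other players determine both what a player pays and what it is allowed to do~\citep{Arrow,Rosen}. The most studied case is that of shared constraints, which model link capacities, emission caps and balances of supply and demand~\citep{Facchinei}. The Lagrange multipliers of these constraints are the prices at which the players would respect them voluntarily.

Penalty and augmented Lagrangian methods for GNEPs have long had asymptotic guarantees~\citep{Pang,Kanzow}. \citet{JLZ} supplied global rates for games with linear constraints shared within groups of players. Using the accelerated mirror-prox (AMP) scheme of~\citet{Chen} as an inner solver, they obtain an $\epsilon$-solution with $\tilde O(\epsilon^{-1})$ gradient evaluations in monotone games and $\tilde O(\epsilon^{-1/2})$ in strongly monotone games. They leave open whether a variant of their methods finds $\epsilon$-KKT points at a global rate.

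The constants in those bounds grow polynomially with the norm of an equilibrium multiplier. This is usual for Lagrangian methods, but the multiplier is not controlled by the size of the data. It can be arbitrarily large when constraints are nearly dependent or nearly tangent to a local strategy set. At exact tangency it need not exist, even for linear constraints (Example~\ref{ex:disc}). This leads to our question: \textit{What is the first-order complexity of a monotone game with shared constraints if the constraints are only known to be feasible, and how much do large multipliers really cost?}

\subsection{Contribution}
We use one tolerance $\epsilon$ for stationarity and another tolerance $\delta$ for the constraints. An $(\epsilon,\delta)$-KKT triple consists of a strategy profile, a price vector, and a shift of the right-hand side of norm at most $\delta$. In the shifted game the profile is feasible, the prices are exactly complementary, and no player can gain more than $\epsilon$.

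Let $D$ bound the diameter of the product of the local sets. Let $G$ and $\ell$ bound the size and the Lipschitz constant of the pseudo-gradient, and let $B$ and $L$ do the same for the Jacobian of the constraints. We normalize so that $\ell D\le G$ and $LD\le B$, and take $\epsilon\le GD$ and $\delta\le BD/24$. All lower bounds concern deterministic algorithms and unrestricted dimension.

\begin{inftheorem}[Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For feasible monotone games with smooth convex shared constraints, the optimal number of gradient evaluations for an $(\epsilon,\delta)$-KKT triple is
\[
\Theta\Big(\frac{\ell D^2}{\epsilon}+D\sqrt{\frac{L\Lambda}{\epsilon}}+\frac{BD}{\delta}\log\Big(2+\frac{\Lambda\delta}{\epsilon}\Big)\Big),\qquad \Lambda=\frac{GD}{\delta}.
\]
For each $\Lambda\in[\epsilon/\delta,GD/\delta]$, the same formula gives the complexity of the subclass of games that have a multiplier of norm at most $\Lambda$.
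\end{inftheorem}

\begin{inftheorem}[Theorem~\ref{thm:relaxed}]
For affine constraints and no bound on the multipliers, the solution concept of~\citet{JLZ}, which allows $\delta$-infeasible deviations, has complexity
$\Theta\big(\ell D^2/\epsilon+(BD/\delta)\sqrt{GD/\epsilon}\big)$.
\end{inftheorem}

\begin{inftheorem}[Theorem~\ref{thm:box}]
Suppose that the local sets are boxes and the shared constraints are $Ax=b$. Then the factor $D/\delta$ can be traded for a condition measure $\chi$ of $A$, if a bound on $\chi$ is known. In particular, games with constant pseudo-gradient, including linear programs, are solved to relative accuracy $\eta$ with $O(B\chi\log^2(1/\eta))$ evaluations.
\end{inftheorem}

To see what is gained in the first result, take affine constraints and put $t=\Lambda\delta/\epsilon$. Standard methods for monotone inclusions, applied to the rescaled KKT operator, give a constraint term $(BD/\delta)\,t$. An accelerated quadratic penalty method gives $(BD/\delta)\sqrt t$. The true term is $(BD/\delta)\log(2+t)$. Thus the dependence on the multiplier improves exponentially, also when a constraint qualification holds. To our knowledge this is new even for one player, that is, for convex programming.

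Table~\ref{tab} lists the rates for $\delta=\epsilon$. It shows that the rates of~\citet{JLZ} cannot hold with constants independent of the multipliers. It also shows that, in monotone games, their $\epsilon$-KKT points are strictly cheaper than their $\epsilon$-solutions.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
 & monotone & strongly monotone\\ \midrule
$\epsilon$-KKT point & $\Theta(\epsilon^{-1}\log(1/\epsilon))$ & $\Theta(\epsilon^{-1})$\\
$\epsilon$-solution (affine constraints) & $\Theta(\epsilon^{-3/2})$ & $\tilde\Theta(\epsilon^{-1})$\\ \bottomrule
\end{tabular}
\caption{Deterministic worst-case complexity for $\delta=\epsilon\to0$. The constants of Definition~\ref{def:class} are fixed, and the multipliers are unrestricted.}\label{tab}
\end{table}

The algorithm reverses the usual penalty schedule. It starts with a large penalty and a strong Tikhonov term, and halves both after each multiplier update. The conditioning due to the penalty then stays fixed while the bias due to the Tikhonov term vanishes geometrically. The main step is a Lyapunov function with an indefinite sign, which shows that the weakening penalty never lets the constraint violation exceed $\delta$.

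\subsection{Related work}
For convex programs, first-order penalty and augmented Lagrangian methods were analyzed by~\citet{LM13,LM16},~\citet{Xu} and~\citet{LuZhou}. These works assume that a multiplier exists, and their bounds are polynomial in its norm. The same is true of anchored methods~\citep{Diakonikolas,Yoon} applied to a KKT operator. Without multipliers,~\citet{Necoara} obtain $O(\epsilon^{-3/2})$ for a penalty method, and level-set schemes~\citep[Section~2.3]{Nesterov} are also available. Both compare the objective at a slightly infeasible point with the original optimal value. Such a comparison does not by itself provide prices, or show that the point is nearly optimal for its own right-hand side.

Among recent work on games,~\citet{TLB} treat nonlinear shared constraints by a primal method, and~\citet{TH} use Tikhonov regularization. \citet{Yao} study primal methods for constrained variational inequalities (VIs), with lower bounds for weak solutions. \citet{Bianchi} prove linear convergence for strongly monotone games with equality constraints of full row rank.

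The existence of approximate KKT points without a constraint qualification is classical in optimization. It goes back to~\citet{BR} and~\citet{Ekeland} and underlies sequential optimality conditions~\citep{AHM}, which~\citet{Bueno} studied for GNEPs. Our first theorem can be read as an algorithmic version of this principle with optimal cost.

Several ingredients of our method have precedents. Multiplier updates are dual proximal steps~\citep{Rockafellar}, so decreasing the penalty increases a dual regularization. Increasing regularization was used to make gradients small by~\citet{AllenZhu} and~\citet{LOZ}, and our Lemma~\ref{lem:polish} adapts their argument. The schedule also resembles $\epsilon$-scaling for network flows~\citep{Bertsekas,Goldberg}. \citet{Birgin} allow penalties to decrease for numerical reasons. We have not seen the coupling with a fixed primal anchor, or the Lyapunov function of Lemma~\ref{lem:lyap}, in earlier work. Our lower bounds use the resisting-oracle technique of~\citet{Nemirovski}; see also~\citet{Ouyang}.

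For linear programming, restarted primal-dual methods converge at a rate governed by a Hoffman constant of the whole KKT system, which involves the cost and the right-hand side~\citep{Applegate}. \citet{Cole} obtained a first-order method whose polynomial factors depend on the matrix only. Their bound is cubic in a circuit imbalance measure and in the logarithm of the accuracy. Theorem~\ref{thm:box} is linear in the related measure $\chi$ \citep[see][]{VY} and quadratic in the logarithm. Its proof combines our main theorem with a proximity argument in the style of~\citet{Cook}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the games, the oracle and the two solution concepts, and states what we need about AMP. Section~\ref{sec:results} presents the algorithm and the complexity bounds. Section~\ref{sec:conclu} lists limitations. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
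\paragraph{Notation.} Norms are Euclidean for vectors and spectral for matrices. For a closed convex set $C$, the projection is $\Pi_C$ and the normal cone is $\Nor_C$. In formal statements, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. A tilde also hides logarithms.

\subsection{Problem setup}
Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in X_\nu$ and pays $\theta_\nu(x)$. We write $X=X_1\times\dots\times X_N$ and $v=(\nabla_1\theta_1,\dots,\nabla_N\theta_N)$. The shared constraints are $g_i(x)\le0$ for $i\in\ICal$ and $g_i(x)=0$ for $i\in\{1,\dots,m\}\setminus\ICal$. They are divided into blocks $s=1,\dots,S$. Block $s$ depends only on the strategies of a group $\NCal_s$ of players, and all members of the group must respect it. Groups may overlap.

Let $K=\{\lambda\in\br^m:\lambda_i\ge0\text{ for }i\in\ICal\}$. Then $\Pi_Kg(x)$ is the vector of constraint violations. A point $x\in X$ is \emph{feasible} if $\Pi_Kg(x)=0$, or equivalently if $\ip{\lambda}{g(x)}\le0$ for all $\lambda\in K$.

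\begin{definition}\label{def:class}
An \emph{instance} with constants $D,G,B>0$, $L\ge0$ and $\ell\ge\alpha\ge0$ is a game with the following properties.
\begin{enumerate}
\item $X$ is convex and compact, with diameter at most $D$.
\item On $X$, the map $v$ is $\ell$-Lipschitz, $\|v\|\le G$, and $\ip{v(x)-v(y)}{x-y}\ge\alpha\|x-y\|^2$.
\item Each $g_i$ is convex for $i\in\ICal$ and affine otherwise. On $X$, the Jacobian $\nabla g$ exists, is $L$-Lipschitz, and satisfies $\|\nabla g\|\le B$.
\item There is a feasible point $\xf$, which need not be known.
\end{enumerate}
We assume $\ell D\le G$ and $LD\le B$, which can be arranged by enlarging $G$ and $B$. The instance is called monotone for $\alpha=0$ and strongly monotone for $\alpha>0$.
\end{definition}

The monotone games of~\citet{JLZ} are the case $L=0$. Algorithms know $X$ and the constants. One \emph{gradient evaluation} at $(x,\lambda)\in X\times\br^m$ returns $v(x)$, $g(x)$ and the product $\nabla g_s(x)^\top\lambda_s$ for each block $s$. Our main algorithm uses only the sum of these products, together with $O(1)$ projections onto $X$ per evaluation.

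The \emph{KKT operator} on $X\times K$ is
\[
\TCal(x,\lambda)=\big(v(x)+\nabla g(x)^\top\lambda+\Nor_X(x)\big)\times\big(-g(x)+\Nor_K(\lambda)\big).
\]
If $0\in\TCal(x^\star,\lambda^\star)$, then $x^\star$ is a variational equilibrium, and we call $\lambda^\star$ a \emph{multiplier}. For $(e,f)\in\TCal(x,\lambda)$ and $(e',f')\in\TCal(x',\lambda')$ we have
\begin{equation}\label{eq:mono}
\ip{e-e'}{x-x'}+\ip{f-f'}{\lambda-\lambda'}\ge\alpha\|x-x'\|^2.
\end{equation}
Indeed, normal cones are monotone, and the terms containing $g$ add up to $\ip{\lambda}{g(x')-g(x)-\nabla g(x)(x'-x)}$ plus the same expression with the two points exchanged. Both are nonnegative by convexity.

\begin{example}[No multiplier]\label{ex:disc}
One player minimizes $x_2$ over the unit disc subject to $x_1=1$. The only feasible point is $(1,0)$. There the constraint gradient and the normal cone are horizontal, while $v=(0,1)$. So no multiplier exists. Consequently Theorem~2.2 and Proposition~B.1 of~\citet{JLZ}, which provide the multipliers used in their analysis, need a further hypothesis, such as polyhedral local sets.
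\end{example}

\subsection{Solution concept}
\begin{definition}\label{def:kkt}
A triple $(x,\lambda,r)\in X\times K\times\br^m$ is an \emph{$(\epsilon,\delta)$-KKT triple} if
\[
\|r\|\le\delta,\qquad g(x)-r\in\Nor_K(\lambda),\qquad \max_{y\in X}\ip{v(x)+\nabla g(x)^\top\lambda}{x-y}\le\epsilon .
\]
\end{definition}

The inclusion says that $g_i(x)\le r_i$ for all $i$, with equality if $i\notin\ICal$ or $\lambda_i>0$. Hence $\|\Pi_Kg(x)\|\le\delta$, and $|\min\{\lambda_i,-g_i(x)\}|\le|r_i|$ for $i\in\ICal$. For $\delta=\epsilon$ we therefore obtain an $\epsilon$-KKT point in the sense of~\citet[Definition~2.5]{JLZ}. The definition also has a meaning that does not depend on the size of $\lambda$.

\begin{proposition}
If $(x,\lambda,r)$ is an $(\epsilon,\delta)$-KKT triple, then $x$ is feasible for the game with constraint map $g-r$. In that game, no feasible unilateral deviation lowers the cost of the deviating player by more than $\epsilon$.
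\end{proposition}
\begin{proof}
The inclusion gives feasibility and $\ip{\lambda}{g(x)-r}=0$. Let $y=(y^\nu,x^{-\nu})$ be a feasible deviation. Blocks that do not involve $\nu$ are unchanged, so $\ip{\lambda}{g(y)-r}\le0$. By monotonicity, $\theta_\nu$ is convex in $x^\nu$. Therefore
\[
\theta_\nu(x)-\theta_\nu(y)\le\ip{v(x)}{x-y}\le\epsilon+\ip{\lambda}{\nabla g(x)(y-x)}\le\epsilon+\ip{\lambda}{g(y)-g(x)}\le\epsilon.\qedhere
\]
\end{proof}

The second concept lets a deviating player use the whole tolerance $\delta$. Let $\rho_s(x)$ be the norm of block $s$ of $\Pi_Kg(x)$.

\begin{definition}\label{def:sol}
A point $x\in X$ is an \emph{$(\epsilon,\delta)$-solution} if $\max_s\rho_s(x)\le\delta$ and, for every player $\nu$, we have $\ip{v_\nu(y)}{x^\nu-y^\nu}\le\epsilon$ for all $y=(y^\nu,x^{-\nu})\in X$ with $\max_s\rho_s(y)\le\delta$.
\end{definition}
An $\epsilon$-solution of~\citet[Definition~2.4]{JLZ} is an $(\tilde O(\epsilon),\epsilon)$-solution in this terminology, with the inequalities and the equalities of each group forming separate blocks.

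\subsection{Accelerated mirror-prox scheme}
Let $F$ be monotone and $\ell$-Lipschitz on $X$, and let $H$ be continuous and convex. Suppose that for each $u\in X$ we can form a continuous convex \emph{model} $H_u$ with
\begin{equation}\label{eq:model}
H_u(z)\le H(z)\le H_u(z)+\tfrac M2\|z-u\|^2\qquad(z\in X),
\end{equation}
where $M>0$. If $\nabla H$ is $M$-Lipschitz, the linearization at $u$ is such a model. Put
\[
Q(y,z)=H(y)-H(z)+\ip{F(z)}{y-z}.
\]
A \emph{solution} of the composite VI $(F,H)$ is a point $y^\star\in X$ with $Q(y,y^\star)\ge0$ for all $y\in X$. One exists because $X$ is compact and convex. The next lemma is essentially due to~\citet{Chen}. Both lemmas are proved in Appendix~\ref{app:amp}.

\begin{lemma}\label{lem:amp}
From any $y\in X$, $k$ iterations of AMP use $k$ models and $2k$ values of $F$, and return $y^+\in X$ with
\[
Q(y^+,z)\le\Big(\frac{2M}{k^2}+\frac{\ell}{k}\Big)\|z-y\|^2\qquad\text{for all }z\in X.
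\]
\end{lemma}

When $H$ is $\sigma$-strongly convex, we call a run with $k=\lceil32\ell/\sigma+8\sqrt{M/\sigma}\rceil$ a \emph{pass}. For a pass, the coefficient in Lemma~\ref{lem:amp} is at most $\sigma/16$. Since $y^\star$ minimizes the $\sigma$-strongly convex function $Q(\cdot,y^\star)$ over $X$,
\begin{equation}\label{eq:pass}
\tfrac\sigma2\|y^+-y^\star\|^2\le Q(y^+,y^\star)\le\tfrac\sigma{16}\|y-y^\star\|^2 .
\end{equation}
In particular, a pass at least halves the distance to $y^\star$.

\begin{lemma}\label{lem:polish}
Suppose that $\nabla H$ is $M$-Lipschitz, and let $y\in X$ be within distance $R$ of a solution. For any $\omega>0$, one can compute $\bar y\in X$ and $e\in F(\bar y)+\nabla H(\bar y)+\Nor_X(\bar y)$ with $\|e\|\le\omega R$, using $O(1+\ell/\omega+\sqrt{M/\omega})$ values of $F$ and $\nabla H$ and projections onto $X$.
\end{lemma}

\section{Main Results}\label{sec:results}
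\subsection{Augmented Lagrangian method with decreasing penalties}
Fix an anchor $x^\circ\in X$. Stage $j$ has a price center $p_j\in K$, a penalty $\beta_j$ and a Tikhonov weight $\mu_j$. Define
\begin{equation}\label{eq:lr}
\lambda_j(x)=\Pi_K\big(p_j+\beta_jg(x)\big),\qquad r_j(x)=\frac{\lambda_j(x)-p_j}{\beta_j}.
\end{equation}
By the optimality condition of the projection, $g(x)-r_j(x)\in\Nor_K(\lambda_j(x))$ for every $x$. The subproblem of stage $j$ is the composite VI $(F,H_j)$, where $\sigma_j=\mu_j+\alpha$ and
\begin{equation}\label{eq:sub}
F(x)=v(x)-\alpha(x-x^\circ),\qquad H_j(x)=\frac{\|\lambda_j(x)\|^2}{2\beta_j}+\frac{\sigma_j}2\|x-x^\circ\|^2 .
\end{equation}
Its operator is $F(x)+\nabla H_j(x)=v(x)+\nabla g(x)^\top\lambda_j(x)+\mu_j(x-x^\circ)$. Passes on this subproblem use the constants $\sigma_j$ and $M_j=\sigma_j+2\beta_jB^2+L\|p_j\|$, which are justified in Lemma~\ref{lem:H}.

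\begin{definition}
A number $\Lambda\ge\epsilon/\delta$ is \emph{admissible} if either (a) $\Lambda\ge GD/\delta$, or (b) the instance has a multiplier of norm at most $\Lambda$.
\end{definition}
The choice $\Lambda=\max\{GD,\epsilon\}/\delta$ is always admissible, so nothing has to be known about multipliers.

\begin{algorithm}[t]
\caption{Accelerated Mirror-Prox with Decreasing Penalties (AMPDP)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\epsilon,\delta>0$, an admissible $\Lambda$, and $x^\circ\in X$.
\STATE \textbf{Initialization:} $\tau=\delta/(4D)$, $J=\lceil\log_2(8\Lambda\delta/\epsilon)\rceil$, $p_0=0$ and $\hat x_{-1}=x^\circ$.
\FOR{$j=0,1,\dots,J$}
\STATE Set $\beta_j=2^{-j}\cdot64\Lambda/\delta$ and $\mu_j=\tau^2\beta_j$.
\STATE Compute $\hat x_j$ by one pass on $(F,H_j)$ from $\hat x_{j-1}$, and set $p_{j+1}=\lambda_j(\hat x_j)$.
\ENDFOR
\STATE From $\hat x_J$, run $\lceil\log_2(\sigma_J/\mu_J)\rceil$ further passes on $(F,H_J)$.
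\STATE From the resulting point, apply Lemma~\ref{lem:polish} to $(F,H_J)$ with $\omega=\sigma_J$ to obtain $\bar x$.
\STATE \textbf{Output:} $(\bar x,\lambda_J(\bar x),r_J(\bar x))$.
\end{algorithmic}
\end{algorithm}

The idea of Algorithm~\ref{alg} is easiest to see with exact subproblem solutions $x_j$. Each $x_j$ is an exact variational equilibrium of a game with two perturbations. The pseudo-gradient is changed by $\mu_j(x-x^\circ)$, and the right-hand side is shifted by $r_j(x_j)$. The first perturbation is halved at every stage. For the second, applying~\eqref{eq:mono} to two consecutive stages shows that
\[
\|r_j(x_j)\|^2-\tau^2\|x_j-x^\circ\|^2\quad\text{is nonincreasing in }j.
\]
So the shift can grow only when the iterate moves away from the anchor. Its square grows by at most $\tau^2D^2=\delta^2/16$ in total, regardless of the number of stages. The same inequality has enough slack to absorb the error of a single warm-started pass per stage.

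\subsection{Iteration complexity bound}
\begin{theorem}\label{thm:upper}
Let $\epsilon>0$ and $0<\delta\le BD$.
\begin{enumerate}
\item[(i)] For a monotone instance and any admissible $\Lambda$, Algorithm~\ref{alg} with $\alpha=0$ returns an $(\epsilon,\delta)$-KKT triple after $O(T_\Lambda)$ gradient evaluations, where
\[
T_\Lambda=\frac{\ell D^2}{\epsilon}+D\sqrt{\frac{L\Lambda}{\epsilon}}+\frac{BD}{\delta}\log\Big(2+\frac{\Lambda\delta}{\epsilon}\Big).
\]
\item[(ii)] If $\alpha>0$, $\epsilon\le GD$ and $\Lambda=GD/\delta$, it returns such a triple, and the number of gradient evaluations is
\[
O\bigg(\Big(\frac\ell\alpha+\sqrt{\frac{L\Lambda}{\alpha}}\Big)\log\Big(2+\frac{GD}{\epsilon}\Big)+\frac{BD}{\delta}\log\Big(2+\frac{G}{\alpha D}\Big)\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:general}
The proof does not use the product structure of $X$ or the cost functions behind $v$. The theorem therefore holds for every constrained VI that satisfies the conditions of Definition~\ref{def:class}.
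\end{remark}

For $\ell=L=0$ and fixed $\delta$, part (i) is logarithmic in $1/\epsilon$. This covers the linear market and transportation models in~\citet{JLZ}, as well as linear and semidefinite programs over a compact set. No error bound or strict complementarity is needed.

\begin{theorem}\label{thm:lower}
Fix constants as in Definition~\ref{def:class}, and let $\epsilon>0$ and $0<\delta\le BD/24$.
\begin{enumerate}
\item[(i)] Let $\alpha=0$ and $\epsilon/\delta\le\Lambda\le GD/\delta$. Suppose that a deterministic algorithm returns an $(\epsilon,\delta)$-KKT triple within $T$ gradient evaluations on every instance that has a multiplier of norm at most $\Lambda$. Then $T=\Omega(T_\Lambda)$.
\item[(ii)] Let $\alpha\ge0$. Suppose that a deterministic algorithm returns $x\in X$ with $\max_s\rho_s(x)\le\delta$ within $T$ gradient evaluations on every instance. Then $T=\Omega(BD/\delta)$.
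\end{enumerate}
The hard instances have at most two players, one block and dimension $O(T)$.
\end{theorem}

The proof uses only approximate feasibility and each player's stationarity inequality. It therefore also applies to the weaker $\epsilon$-KKT points of~\citet{JLZ}. Taking $\Lambda=GD/\delta$ and $\delta=\epsilon$ in the two theorems gives the first row of Table~\ref{tab}. The second row follows from the next result.

\begin{theorem}\label{thm:relaxed}
Consider instances with affine constraints, and let $0<\epsilon\le GD$ and $0<\delta\le BD/24$. For $\alpha=0$, the deterministic worst-case number of gradient evaluations needed for an $(\epsilon,\delta)$-solution, in unrestricted dimension, is
\[
\Theta\Big(\frac{\ell D^2}{\epsilon}+\frac{BD}{\delta}\sqrt{\frac{GD}{\epsilon}}\Big).
\]
For $\alpha>0$, it is $\Omega(BD/\delta)$ and $O\big((\ell/\alpha+(B/\delta)\sqrt{GD/\alpha})\log(2+\alpha D^2/\epsilon)\big)$.
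\end{theorem}

The upper bounds in Theorem~\ref{thm:relaxed} use proximal steps over $X$ for a maximum of $S+1$ known affine functions. These steps need no gradient evaluations, but they are more expensive than projections.

\subsection{Boxes and linear equalities}
Theorem~\ref{thm:upper} solves a nearby game. When equilibria are stable under shifts of the right-hand side, restarting it solves the original game. Let $X$ be a box, and let all constraints be equalities $g(x)=Ax-b=0$ with $A\ne0$. Suppose that we know a number $\chi$ such that
\begin{equation}\label{eq:chi}
\|h\|\le\chi\|Ah\|\quad\text{whenever the columns of $A$ in the support of $h$ are linearly independent.}
\end{equation}
The least such $\chi$ is finite and depends only on $A$. It is at most $m$ if $A$ is totally unimodular.

\begin{theorem}\label{thm:box}
In this setting, let $0<\eta\le1/2$.
\begin{enumerate}
\item[(i)] If $\alpha>0$, a point of $X$ within distance $\eta D$ of the variational equilibrium can be computed with
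\[
O\Big(\frac{\ell}{\alpha}\,B\chi\,\log\frac1\eta\,\log\frac{G}{\alpha D\eta}\Big)\quad\text{gradient evaluations.}
\]
\item[(ii)] If $\alpha=0$ and $0<\epsilon\le GD$, there is a feasible $x_\epsilon$ with $\ip{v(x_\epsilon)}{x_\epsilon-y}\le\epsilon$ for all feasible $y$, such that a point of $X$ within distance $\eta D$ of $x_\epsilon$ can be computed with
\[
O\Big(\Big(1+\frac{\ell D^2}{\epsilon}\Big)B\chi\,\log\frac1\eta\,\log\frac{GD}{\epsilon\eta}\Big)\quad\text{gradient evaluations.}
\]
\end{enumerate}
Each evaluation is accompanied by $O(1)$ projections onto the intersection of $X$ with a ball.
\end{theorem}

For a feasible linear program $\min\{\ip cx:Ax=b,\ x\in X\}$, take $v\equiv c$, $\ell=0$, $G=\|c\|$, $B=\|A\|$ and $\epsilon=\eta GD$. After $O(\|A\|\chi\log^2(1/\eta))$ products with $A$ and $A^\top$, the output satisfies $\|Ax-b\|\le\eta\|A\|D$, and its cost exceeds the optimum by at most $2\eta\|c\|D$. For square invertible $A$, the factor $\|A\|\chi$ with the least $\chi$ is the ordinary condition number, which already governs the solution of $Ax=b$~\citep{Nemirovski}.

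\section{Conclusions}\label{sec:conclu}
We determined the deterministic first-order complexity of approximate KKT points in monotone games with compact local sets and smooth convex shared constraints, assuming only feasibility. For affine constraints, the size of the multipliers costs only a logarithm. A decreasing penalty schedule attains the optimal bound.

The results have three limitations. The shift of the right-hand side is chosen by the algorithm, and without a stability property the output need not be close to an equilibrium of the original game. The constraints must be shared, since~\eqref{eq:mono} can fail otherwise. Finally, the lower bounds do not cover randomized algorithms. We have not tuned the constants or tested the method numerically, and we do not know whether the second logarithm in Theorem~\ref{thm:box} is necessary.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{AllenZhu} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
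\bibitem[Andreani et~al.(2011)]{AHM} R.~Andreani, G.~Haeser, and J.~M. Mart\'inez. On sequential optimality conditions for smooth constrained optimization. \emph{Optimization}, 60, 2011.
\bibitem[Applegate et~al.(2023)]{Applegate} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201, 2023.
\bibitem[Arrow and Debreu(1954)]{Arrow} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22, 1954.
\bibitem[Bauschke and Combettes(2017)]{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem[Bertsekas(1988)]{Bertsekas} D.~P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.}, 14, 1988.
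\bibitem[Bianchi et~al.(2023)]{Bianchi} M.~Bianchi, E.~Benenati, and S.~Grammatico. Linear convergence in time-varying generalized Nash equilibrium problems. arXiv:2304.09593, 2023.
\bibitem[Birgin and Mart\'inez(2012)]{Birgin} E.~G. Birgin and J.~M. Mart\'inez. Augmented Lagrangian method with nonmonotone penalty parameters for constrained optimization. \emph{Comput. Optim. Appl.}, 51, 2012.
\bibitem[Br{\o}ndsted and Rockafellar(1965)]{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16, 1965.
\bibitem[Bueno et~al.(2019)]{Bueno} L.~F. Bueno, G.~Haeser, and F.~N. Rojas. Optimality conditions and constraint qualifications for generalized Nash equilibrium problems and their practical implications. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem[Chen et~al.(2017)]{Chen} Y.~Chen, G.~Lan, and Y.~Ouyang. Accelerated schemes for a class of variational inequalities. \emph{Math. Program.}, 165, 2017.
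\bibitem[Cole et~al.(2024)]{Cole} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh. A first order method for linear programming parameterized by circuit imbalance. In \emph{IPCO}, 2024.
\bibitem[Cook et~al.(1986)]{Cook} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34, 1986.
\bibitem[Diakonikolas(2020)]{Diakonikolas} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{COLT}, 2020.
\bibitem[Ekeland(1974)]{Ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.
\bibitem[Facchinei and Kanzow(2010)]{Facchinei} F.~Facchinei and C.~Kanzow. Generalized Nash equilibrium problems. \emph{Ann. Oper. Res.}, 175, 2010.
\bibitem[Goldberg and Tarjan(1990)]{Goldberg} A.~V. Goldberg and R.~E. Tarjan. Finding minimum-cost circulations by successive approximation. \emph{Math. Oper. Res.}, 15, 1990.
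\bibitem[Jordan et~al.(2022)]{JLZ} M.~I. Jordan, T.~Lin, and M.~Zampetakis. First-order algorithms for nonlinear generalized Nash equilibrium problems. arXiv:2204.03132, 2022.
\bibitem[Kanzow and Steck(2016)]{Kanzow} C.~Kanzow and D.~Steck. Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem[Lan and Monteiro(2013)]{LM13} G.~Lan and R.~D.~C. Monteiro. Iteration-complexity of first-order penalty methods for convex programming. \emph{Math. Program.}, 138, 2013.
\bibitem[Lan and Monteiro(2016)]{LM16} G.~Lan and R.~D.~C. Monteiro. Iteration-complexity of first-order augmented Lagrangian methods for convex programming. \emph{Math. Program.}, 155, 2016.
\bibitem[Lan et~al.(2023)]{LOZ} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
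\bibitem[Lu and Zhou(2023)]{LuZhou} Z.~Lu and Z.~Zhou. Iteration-complexity of first-order augmented Lagrangian methods for convex conic programming. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem[Necoara et~al.(2019)]{Necoara} I.~Necoara, A.~Patrascu, and F.~Glineur. Complexity of first-order inexact Lagrangian and penalty methods for conic convex programming. \emph{Optim. Methods Softw.}, 34, 2019.
\bibitem[Nemirovski(1992)]{Nemirovski} A.~S. Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem[Nesterov(2004)]{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Ouyang and Xu(2021)]{Ouyang} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
\bibitem[Pang and Fukushima(2005)]{Pang} J.-S. Pang and M.~Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. \emph{Comput. Manag. Sci.}, 2, 2005.
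\bibitem[Rockafellar(1976)]{Rockafellar} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1, 1976.
\bibitem[Rosen(1965)]{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 33, 1965.
\bibitem[Tatarenko and Hacker(2026)]{TH} T.~Tatarenko and L.~W. Hacker. Tikhonov regularization for monotone v-GNE problems with non-linear constraints. arXiv:2611.36188, 2026.
\bibitem[Tatarenko et~al.(2026)]{TLB} T.~Tatarenko, P.~Latafat, and A.~Bemporad. A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints. arXiv:2611.10172, 2026.
\bibitem[Vavasis and Ye(1996)]{VY} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 74, 1996.
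\bibitem[Xu(2021)]{Xu} Y.~Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. \emph{Math. Program.}, 185, 2021.
\bibitem[Yao et~al.(2026)]{Yao} Y.~Yao, L.~O. Jolaoso, Y.~Shehu, and J.-C. Yao. Primal methods for constrained variational inequalities: Optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.
\bibitem[Yoon and Ryu(2021)]{Yoon} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\section{The AMP Algorithm}\label{app:amp}
\subsection{Proof of Lemma~\ref{lem:amp}}
Let $\gamma=1/(2M+k\ell)$, $a_t=\gamma t$, $\Gamma_t=\gamma t(t+1)/2$ and $y_0=w_0=y$. For $t=1,\dots,k$, set
\begin{align*}
u_t&=(\Gamma_{t-1}y_{t-1}+a_tw_{t-1})/\Gamma_t,\\
z_t&=\argmin_{z\in X}\ a_t\big(\ip{F(w_{t-1})}{z}+H_{u_t}(z)\big)+\tfrac12\|z-w_{t-1}\|^2,\\
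w_t&=\argmin_{z\in X}\ a_t\big(\ip{F(z_t)}{z}+H_{u_t}(z)\big)+\tfrac12\|z-w_{t-1}\|^2,\\
y_t&=(\Gamma_{t-1}y_{t-1}+a_tz_t)/\Gamma_t .
\end{align*}
The output is $y^+=y_k$. Both minimized functions are $1$-strongly convex. Compare $z_t$ with $w_t$ in the first, compare $w_t$ with an arbitrary $z\in X$ in the second, and add. Using
\[
a_t\ip{F(z_t)-F(w_{t-1})}{z_t-w_t}\le\tfrac12a_t^2\ell^2\|z_t-w_{t-1}\|^2+\tfrac12\|z_t-w_t\|^2,
\]
we obtain
\begin{align*}
&a_t\big(\ip{F(z_t)}{z_t-z}+H_{u_t}(z_t)-H_{u_t}(z)\big)\\
&\qquad\le\tfrac12\|z-w_{t-1}\|^2-\tfrac12\|z-w_t\|^2-\tfrac12(1-a_t^2\ell^2)\|z_t-w_{t-1}\|^2 .
\end{align*}
Next, $y_t-u_t=a_t(z_t-w_{t-1})/\Gamma_t$ and $a_t^2/\Gamma_t\le2\gamma$. So~\eqref{eq:model} and the convexity of $H_{u_t}$ give
\[
\Gamma_tH(y_t)\le\Gamma_{t-1}H(y_{t-1})+a_tH_{u_t}(z_t)+\gamma M\|z_t-w_{t-1}\|^2 .
\]
Since $a_t\ell\le\gamma k\ell\le1$, we have $a_t^2\ell^2+2\gamma M\le1$. Add the last two displays, and use $H_{u_t}(z)\le H(z)$ and the monotonicity of $F$. This yields
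\[
\Gamma_tQ(y_t,z)-\Gamma_{t-1}Q(y_{t-1},z)\le\tfrac12\|z-w_{t-1}\|^2-\tfrac12\|z-w_t\|^2 .
\]
Summing over $t$ gives $Q(y_k,z)\le\|z-y\|^2/(2\Gamma_k)$, and $1/(2\Gamma_k)\le2M/k^2+\ell/k$. \qed

\subsection{Proof of Lemma~\ref{lem:polish}}
Write $\Phi=F+\nabla H$. The operator $\mathcal A=\Phi+\Nor_X$ is maximal monotone. For $c>0$, its Yosida approximation $Y_c=c\,(I-(I+\mathcal A/c)^{-1})$ is $c$-Lipschitz, and $\|Y_c(z)\|\le\|u\|$ whenever $u\in\mathcal A(z)$~\citep[Chapter~23]{BC}.

Let $\omega_i=4^i\omega/12$, and let $k\ge0$ be the least index with $\omega_k\ge\ell+M$. Put $y_0=y$. Given $y_i$, let $y_i^\star$ be the solution of the composite VI $(F,H+\frac{\omega_i}2\|\cdot-y_i\|^2)$. Then $Y_{\omega_i}(y_i)=\omega_i(y_i-y_i^\star)\in\mathcal A(y_i^\star)$. Denote the norm of this vector by $\pi_i$. For $i<k$, obtain $y_{i+1}$ by $i+3$ passes on this VI from $y_i$.

Since $y_0$ is within $R$ of a zero of $\mathcal A$, we have $\pi_0\le\omega_0R$. Moreover,
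\[
\pi_{i+1}\le\|Y_{\omega_{i+1}}(y_i^\star)\|+\omega_{i+1}\|y_{i+1}-y_i^\star\|\le(1+2^{-i-1})\pi_i .
\]
Hence $\pi_k\le3\omega_0R$. Now set
\[
\bar y=\Pi_X\big(y_k-\Phi(y_k)/\omega_k\big),\qquad e=\omega_k(y_k-\bar y)+\Phi(\bar y)-\Phi(y_k)\in\mathcal A(\bar y).
\]
We have $y_k^\star=\Pi_X(y_k-\Phi(y_k^\star)/\omega_k)$, and $\Phi$ is $\omega_k$-Lipschitz. Thus $\|\bar y-y_k^\star\|\le\|y_k-y_k^\star\|$, and $\|e\|\le2\omega_k\|\bar y-y_k\|\le4\pi_k\le\omega R$.

For $i<k$ we have $\ell/\omega_i+\sqrt{M/\omega_i}\ge1$. So step $i$ costs $O((i+3)2^{-i}(\ell/\omega+\sqrt{M/\omega}))$, and these costs sum to the claimed bound. \qed

\section{Iteration Complexity Analysis of the AMPDP Algorithm}
The parameters satisfy $\tau^2D^2=\delta^2/16$ and $\mu_0=4\Lambda\delta/D^2$. In both parts of Theorem~\ref{thm:upper} we have $\alpha\le\mu_0$; in part (ii) this follows from $\alpha\le\ell\le G/D$. The map $F$ in~\eqref{eq:sub} is monotone, and it is $\ell$-Lipschitz because $\|F(x)-F(y)\|^2\le(\ell^2-\alpha^2)\|x-y\|^2$.

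\subsection{Technical lemmas}
\begin{lemma}\label{lem:H}
The gradient of $H_j$ is $M_j$-Lipschitz on $X$. For all $x,y\in X$,
\begin{equation}\label{eq:growth}
H_j(y)-H_j(x)-\ip{\nabla H_j(x)}{y-x}\ge\frac{\sigma_j}2\|y-x\|^2+\frac{\beta_j}2\|r_j(y)-r_j(x)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi(u)=\|\Pi_K(p_j+\beta_ju)\|^2/(2\beta_j)$ is convex, and its gradient $\Pi_K(p_j+\beta_ju)$ is $\beta_j$-Lipschitz. The standard lower bound for smooth convex functions gives
\[
\psi(g(y))\ge\psi(g(x))+\ip{\lambda_j(x)}{g(y)-g(x)}+\frac{\|\lambda_j(y)-\lambda_j(x)\|^2}{2\beta_j}.
\]
Since $\lambda_j(x)\in K$, the inner product is at least $\ip{\lambda_j(x)}{\nabla g(x)(y-x)}$. This proves~\eqref{eq:growth}.

From $\Pi_K(\beta_jg(\xf))=0$ we get $\|\lambda_j(x)\|\le\|p_j\|+\beta_jBD$. Hence $x\mapsto\nabla g(x)^\top\lambda_j(x)$ has Lipschitz constant at most $\beta_jB^2+L(\|p_j\|+\beta_jBD)$. The first claim follows from $LD\le B$.
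\end{proof}

Let $x_j$ be the exact solution of $(F,H_j)$, with the center $p_j$ that the algorithm actually computes. When no argument is shown, $\lambda_j$ and $r_j$ denote $\lambda_j(x_j)$ and $r_j(x_j)$. Put $d_j=x_j-x^\circ$. The optimality condition for $x_j$ and~\eqref{eq:lr} give
\begin{equation}\label{eq:incl}
(-\mu_jd_j,\,-r_j)\in\TCal(x_j,\lambda_j).
\end{equation}
We measure the error of stage $j$ by
\[
\xi_j=r_j(\hat x_j)-r_j,\qquad w_j=\frac{\sigma_j}{\beta_j}=\tau^2+\frac{\alpha}{\beta_j},\qquad E_j=w_j\|\hat x_j-x_j\|^2+\|\xi_j\|^2 .
\]
Optimality of $x_j$ gives $\ip{F(x_j)}{\hat x_j-x_j}\ge-\ip{\nabla H_j(x_j)}{\hat x_j-x_j}$. With~\eqref{eq:growth}, this shows that $Q(\hat x_j,x_j)\ge\beta_jE_j/2$. Then~\eqref{eq:pass} yields
\begin{equation}\label{eq:err}
8E_j\le w_j\|\hat x_{j-1}-x_j\|^2 .
\end{equation}

\begin{lemma}\label{lem:init}
We have $\|r_0\|^2\le\delta^2/32$.
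\end{lemma}
\begin{proof}
Since $p_0=0$, we have $r_0=\Pi_Kg(x_0)$ and $\lambda_0=\beta_0r_0$. In particular $\ip{\lambda_0}{g(x_0)}=\beta_0\|r_0\|^2$. For any $z\in X$,
\[
\ip{d_0}{z-x_0}=\ip{d_0}{z-x^\circ}-\|d_0\|^2\le D^2/4 .
\]
If $\Lambda$ is admissible by (a), we use the feasibility of $\xf$, convexity, and the optimality of $x_0$ to get
\begin{align*}
\beta_0\|r_0\|^2&\le\ip{\lambda_0}{g(x_0)-g(\xf)}\le\ip{\nabla g(x_0)^\top\lambda_0}{x_0-\xf}\\
&\le\ip{v(x_0)+\mu_0d_0}{\xf-x_0}\le\Lambda\delta+\mu_0D^2/4 .
\end{align*}
If $\Lambda$ is admissible by (b), we apply~\eqref{eq:mono} to~\eqref{eq:incl} and $0\in\TCal(x^\star,\lambda^\star)$ to get
\[
\beta_0\|r_0\|^2\le\ip{\lambda^\star}{r_0}+\mu_0\ip{d_0}{x^\star-x_0}\le\Lambda\|r_0\|+\mu_0D^2/4 .
\]
In both cases, division by $\beta_0$ gives $\|r_0\|^2\le\frac{\delta}{64}\max\{\delta,\|r_0\|\}+\frac{\delta^2}{64}$. This excludes $\|r_0\|>\delta$, and the claim follows.
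\end{proof}

The next lemma is the core of the analysis.

\begin{lemma}\label{lem:lyap}
Let $W_j=\|r_j\|^2-\tau^2\|d_j\|^2+8E_j$. Then $W_j\le W_{j-1}$ for all $j\ge1$. Consequently $\|r_j\|\le\delta/2$ and $\|p_j\|\le128\Lambda$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Write $\Delta x=x_j-x_{j-1}=d_j-d_{j-1}$ and $\Delta r=r_j-r_{j-1}$. The price update gives $p_j=\lambda_{j-1}+\beta_{j-1}\xi_{j-1}$, so
\[
\lambda_j-\lambda_{j-1}=\beta_j(r_j+2\xi_{j-1}).
\]
Apply~\eqref{eq:mono} to the inclusions~\eqref{eq:incl} for $j$ and $j-1$, and multiply by $2/\beta_j$. Since $\mu_{j-1}=2\mu_j=2\tau^2\beta_j$, we obtain
\[
2\tau^2\ip{d_j-2d_{j-1}}{\Delta x}+2\ip{\Delta r}{r_j}+4\ip{\Delta r}{\xi_{j-1}}+\frac{2\alpha}{\beta_j}\|\Delta x\|^2\le0 .
\]
The three inner products satisfy
\begin{align*}
2\ip{d_j-2d_{j-1}}{\Delta x}&=3\|\Delta x\|^2-\|d_j\|^2+\|d_{j-1}\|^2,\\
2\ip{\Delta r}{r_j}&=\|r_j\|^2-\|r_{j-1}\|^2+\|\Delta r\|^2,\\
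4\ip{\Delta r}{\xi_{j-1}}&\ge-\|\Delta r\|^2-4\|\xi_{j-1}\|^2 .
\end{align*}
Using $3\tau^2+2\alpha/\beta_j\ge2w_j$ and $\|\xi_{j-1}\|^2\le E_{j-1}$, we arrive at
\[
\|r_j\|^2-\tau^2\|d_j\|^2+2w_j\|\Delta x\|^2\le\|r_{j-1}\|^2-\tau^2\|d_{j-1}\|^2+4E_{j-1}.
\]
On the other hand,~\eqref{eq:err} and $w_j\le2w_{j-1}$ give
\[
8E_j\le2w_j\|\hat x_{j-1}-x_{j-1}\|^2+2w_j\|\Delta x\|^2\le4E_{j-1}+2w_j\|\Delta x\|^2 .
\]
The sum of the last two inequalities is $W_j\le W_{j-1}$.

Since $\alpha\le\mu_0$, we have $w_0\le2\tau^2$, and~\eqref{eq:err} gives $8E_0\le2\tau^2D^2$. With Lemma~\ref{lem:init},
\[
\|r_j\|^2+8E_j\le W_0+\tau^2D^2\le\frac{\delta^2}{32}+\frac{3\delta^2}{16}\le\frac{\delta^2}{4}.
\]
Thus $\|r_j\|\le\delta/2$ and $\|r_j(\hat x_j)\|\le\|r_j\|+\sqrt{E_j}\le\delta$. Finally, $p_{j+1}-p_j=\beta_jr_j(\hat x_j)$, so $\|p_j\|\le2\beta_0\delta=128\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
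\paragraph{Correctness.} Since $\Lambda\delta\ge\epsilon$, we have $J\ge3$. The choice of $J$ gives $\epsilon/4<\mu_JD^2\le\epsilon/2$. The passes after the loop bring the distance to $x_J$ down to at most $R=\mu_JD/\sigma_J$. Write $\bar\lambda=\lambda_J(\bar x)$ and $\bar r=r_J(\bar x)$. Lemma~\ref{lem:polish} provides $e$ with $\|e\|\le\mu_JD$ and
\begin{equation}\label{eq:final}
\big(e-\mu_J(\bar x-x^\circ),\,-\bar r\big)\in\TCal(\bar x,\bar\lambda).
\end{equation}
The first component has norm at most $2\mu_JD\le\epsilon/D$, which implies the stationarity inequality in Definition~\ref{def:kkt}. The second component says that $g(\bar x)-\bar r\in\Nor_K(\bar\lambda)$. Apply~\eqref{eq:mono} to~\eqref{eq:final} and~\eqref{eq:incl}, and use $\bar\lambda-\lambda_J=\beta_J(\bar r-r_J)$. This gives
\[
\beta_J\|\bar r-r_J\|^2\le\ip{e}{\bar x-x_J}\le\mu_JD^2 .
\]
Hence $\|\bar r\|\le\|r_J\|+\tau D\le3\delta/4$.

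\paragraph{Cost.} We have $\|p_j\|\le128\Lambda$ and $\beta_j=16D^2\mu_j/\delta^2$. So a pass at stage $j$ takes $O(c_j)$ gradient evaluations, where
\[
c_j=1+\frac{\ell}{\sigma_j}+\sqrt{\frac{L\Lambda}{\sigma_j}}+\frac{BD}{\delta}\sqrt{\frac{\mu_j}{\sigma_j}} .
\]
The call to Lemma~\ref{lem:polish} takes $O(c_J)$ evaluations.

For $\alpha=0$ we have $\sigma_j=\mu_j$, and there are no further passes after the loop. The two middle terms of $c_j$ form geometric series, with sums $O(\ell/\mu_J)$ and $O(\sqrt{L\Lambda/\mu_J})$. The other terms contribute at most $2(J+1)BD/\delta$. This proves (i).

For $\alpha>0$, the number of further passes is at most $J+1$, because $\sigma_J/\mu_J\le1+2^J$. The first three terms of $c_j$ therefore contribute $O(J(\ell/\alpha+\sqrt{L\Lambda/\alpha}))$ in total. For the last term, $\mu_0=4G/D$ gives
\[
\sum_{j\ge0}\sqrt{\mu_j/\sigma_j}\le\sum_{j\ge0}\min\big\{1,\sqrt{\mu_j/\alpha}\big\}=O\Big(\log\Big(2+\frac{G}{\alpha D}\Big)\Big).
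\]
The further passes add only $O(BD/\delta)$ to this term, since $t^{-1/2}\lceil\log_2t\rceil$ is bounded for $t\ge1$. This proves (ii). \qed

\section{Lower Bounds}\label{app:lower}
\subsection{Technical lemmas}
Fix $n\ge2$ and a unit vector $u_1\in\br^{3n}$. A \emph{frame} is a matrix $U=[u_1,\dots,u_n]\in\br^{3n\times n}$ with orthonormal columns and this first column. Balls in the instances below are centered at the origin of $\br^{3n}$.

\begin{lemma}\label{lem:rot}
Let $C\in\br^{n\times n}$ be tridiagonal. Suppose that a deterministic procedure generates pairs $(x_t,y_t)\in\br^{3n}\times\br^{3n}$ for $t=1,\dots,n-1$, and receives $UCU^\top x_t$ and $UC^\top U^\top y_t$ after each pair. Then there is a frame $U$ for which $u_n$ is orthogonal to $x_{n-1}$ and $y_{n-1}$.
\end{lemma}
\begin{proof}
After the $t$-th pair, choose a unit vector $u_{t+1}$ orthogonal to $u_i$, $x_i$ and $y_i$ for all $i\le t$. This is possible because $3t<3n$. In the completed frame, $U^\top x_t$ and $U^\top y_t$ vanish beyond coordinate $t$. As $C$ is tridiagonal, the $t$-th answer depends only on $u_1,\dots,u_{t+1}$. It can therefore be given before the later columns are chosen.
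\end{proof}

We treat the output of an algorithm as its last pair, and pad with idle queries if it stops early. Our first family of instances uses the difference matrix $C$, with $(Ch)_1=h_1$ and $(Ch)_i=h_i-h_{i-1}$ for $i\ge2$. For $a\ge0$, put
\[
A_a=\frac a2\,UCU^\top,\qquad z=\frac{D}{4\sqrt n}\,U\mathbf 1 .
\]
Then $\|A_a\|\le a$ and $\|z\|=D/4$. The vector $A_az=\frac{aD}{8\sqrt n}u_1$ does not depend on the frame. Since $\mathbf 1^\top Ch=h_n$, taking the inner product with the unit vector $U\mathbf 1/\sqrt n$ shows that
\begin{equation}\label{eq:chain}
\|A_a(x-z)\|\ge\frac{aD}{8n}\qquad\text{whenever }x\perp u_n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $n=T+2$ unless stated otherwise. In each instance, the frame is the one given by Lemma~\ref{lem:rot}.

\paragraph{Feasibility.} One player minimizes $\frac\alpha2\|x\|^2$ over the ball of radius $D/2$, subject to $A_B(x-z)=0$. For $\alpha=0$, zero is a multiplier. By~\eqref{eq:chain}, a violation of at most $\delta$ requires
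\begin{equation}\label{eq:lb1}
T+2\ge BD/(8\delta)\ge3 .
\end{equation}
Thus $T\ge1$, and (ii) follows. In the rest of the proof, $\alpha=0$ and $\gamma=\Lambda\delta/D\le G$.

\paragraph{The logarithm.} Let $q=1-12\delta/(BD)\in[1/2,1)$. Let $Z\in\br^{n\times n}$ be the shift with $(Zh)_i=h_{i+1}$ for $i<n$ and $(Zh)_n=0$. Define
\[
C'=(I-qZ)\,\mathrm{diag}\big(\sqrt{1-q^2},1,\dots,1\big),\qquad A=\frac B2\big(I+U(C'-I)U^\top\big).
\]
Then $\|A\|\le B$. The first row of $(C')^{-1}$ has norm at most $1/(1-q^2)$. Its other rows form a submatrix of $(I-qZ)^{-1}$, whose norm is at most $1/(1-q)$. Therefore
\[
\|A^{-1}\|\le\frac{2\sqrt2}{B(1-q)}\le\frac{D}{4\delta}.
\]
One player minimizes $\gamma\ip{u_1}{x}$ over the ball of radius $D/2$, subject to $Ax=0$. The multiplier $-\gamma A^{-\top}u_1$ has norm at most $\Lambda/4$.

Apply Lemma~\ref{lem:rot} to $C'-I$, so that the output $(x,\lambda)$ has $\lambda\perp u_n$. Put $e=\gamma u_1+A^\top\lambda$. From $\|Ax\|\le\delta$ we get $\|x\|\le D/4$, so stationarity gives
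\[
\epsilon\ge\ip ex+\tfrac D2\|e\|\ge\tfrac D4\|e\| .
\]
Let $h_1=q^{n-1}$ and $h_i=\sqrt{1-q^2}\,q^{n-i}$ for $i\ge2$. Then $\|h\|=1$, and only the last coordinate of $C'h$ is nonzero. Hence $AUh$ is a multiple of $u_n$, and $\|e\|\ge\ip{Uh}{e}=\gamma q^{n-1}$. It follows that $q^{T+1}\le4\epsilon/(\Lambda\delta)$. Since $\log(1/q)\le2(1-q)$,
\begin{equation}\label{eq:lb2}
T+1\ge\frac{BD}{24\delta}\log\frac{\Lambda\delta}{4\epsilon}.
\end{equation}

\paragraph{The pseudo-gradient.} Two players choose $x$ and $y$ in balls of radius $D/3$, with $\theta_1=-\theta_2=\ip{y}{A_\ell(x-z)}$ and $g\equiv0$. The pseudo-gradient is monotone, $\ell$-Lipschitz and bounded by $\ell D\le G$. Zero is a multiplier.

At the output, player~1 can gain $\ip{y}{A_\ell(x-z)}$ by moving to $z$. Player~2 can gain $\frac D3\|A_\ell(x-z)\|-\ip{y}{A_\ell(x-z)}$. Each cost is affine in the player's own variable, so each gain is at most $\epsilon$. Adding them and using~\eqref{eq:chain} gives
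\begin{equation}\label{eq:lb3}
T+2\ge\ell D^2/(48\epsilon).
\end{equation}

\paragraph{Curvature of the constraints.} If $\Lambda\delta\le12\epsilon$, then $D\sqrt{L\Lambda/\epsilon}\le\sqrt{12BD/\delta}\le BD/\delta$, and~\eqref{eq:lb1} covers this term. So assume $\Lambda\delta>12\epsilon$. One player chooses $(x,t)$ with $\|x\|\le D/3$ and $|t|\le D/3$, and minimizes $-\gamma t$ subject to
\[
g(x,t)=\tfrac12\|A_{\sqrt L}(x-z)\|^2+\frac{6\delta}{D}\,t\le0 .
\]
Here $\nabla g$ is $L$-Lipschitz and $\|\nabla g\|\le\frac7{12}LD+6\delta/D\le B$. The point $(z,0)$ has the multiplier $\Lambda/6$. A gradient evaluation can be simulated by two rounds of Lemma~\ref{lem:rot}, so we take $n=2T+2$.

The output satisfies $g\le\delta$, hence $t\le D/6$. Testing stationarity against $(x,D/3)$ gives $(\gamma-6\delta\lambda/D)(D/3-t)\le\epsilon$. If $\lambda\le\Lambda/12$, the left side is at least $\Lambda\delta/12>\epsilon$. So $\lambda>\Lambda/12$. Testing against $(z,t)$ gives $\lambda\|A_{\sqrt L}(x-z)\|^2\le\epsilon$. By~\eqref{eq:chain},
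\begin{equation}\label{eq:lb4}
2T+2\ge D\sqrt{L\Lambda/(768\epsilon)} .
\end{equation}

Finally, $\log(2+u)\le\log(u/4)+\log12$ for $u\ge1$. Together with $T\ge1$, the bounds \eqref{eq:lb1}--\eqref{eq:lb4} give $T=\Omega(T_\Lambda)$. \qed

\section{Proof of Theorem~\ref{thm:relaxed}}
\paragraph{Upper bounds.} Let $\zeta=\epsilon/(8GD)\le1/8$ and $\varphi(x)=\max_s\rho_s(x)^2/\delta^2$. Define
\[
P(x)=4GD\max\{0,\ \varphi(x)-1+\zeta\}.
\]
Each $\rho_s^2$ is convex and has a $2B^2$-Lipschitz gradient. Replacing each $\rho_s^2$ by its linearization at $u$ gives a model of $P$ that satisfies~\eqref{eq:model} with $M=8GDB^2/\delta^2$. This device is taken from~\citet[Section~2.3]{Nesterov}. A model costs two gradient evaluations.

We claim that $x\in X$ is an $(\epsilon,\delta)$-solution if
\begin{equation}\label{eq:pgap}
P(x)-P(y)+\ip{v(y)}{x-y}\le\epsilon/4\qquad\text{for all }y\in X .
\end{equation}
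To check feasibility, suppose that $a=\varphi(x)-1+\zeta$ is positive. Let $t=a/\varphi(x)$, so that $t\le\min\{1,2a\}$, and put $y=(1-t)x+t\xf$. By convexity, $\varphi(y)\le(1-t)\varphi(x)=1-\zeta$, so $P(y)=0$. Now~\eqref{eq:pgap} gives $4GDa\le\epsilon/4+2aGD$, that is, $a\le\zeta$. Hence $\varphi(x)\le1$ in all cases. Next, every $y$ with $\varphi(y)\le1$ has $P(y)\le\epsilon/2$, and therefore $\ip{v(y)}{x-y}\le\epsilon$. This includes the deviations in Definition~\ref{def:sol}, and the claim follows.

For $\alpha=0$, Lemma~\ref{lem:amp} with $(F,H)=(v,P)$ achieves~\eqref{eq:pgap} in $O(\ell D^2/\epsilon+D\sqrt{M/\epsilon})$ iterations. This is the stated bound.

For $\alpha>0$, use $F(x)=v(x)-\alpha x$ and $H=P+\frac\alpha2\|\cdot\|^2$, and add the quadratic term to the models. Then $Q(x,y)$ equals the left side of~\eqref{eq:pgap} plus $\frac\alpha2\|x-y\|^2$. Let $x'$ be the result of $i$ passes, and let $x$ be the result of one more. By Lemma~\ref{lem:amp} and~\eqref{eq:pass}, the left side of~\eqref{eq:pgap} is at most
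\[
\tfrac\alpha{16}\|y-x'\|^2-\tfrac\alpha2\|y-x\|^2\le\tfrac\alpha8\|x-x'\|^2\le\tfrac\alpha2\,4^{-i}D^2 .
\]
So $O(\log(2+\alpha D^2/\epsilon))$ passes suffice. Each costs $O(\ell/\alpha+\sqrt{M/\alpha})$ evaluations.

\paragraph{Lower bounds.} Theorem~\ref{thm:lower}(ii) gives $T=\Omega(BD/\delta)$ and $T\ge1$ for every $\alpha$. Now let $\alpha=0$. The proof of~\eqref{eq:lb3} applies unchanged, because in that game $v_\nu$ does not depend on the strategy of player $\nu$.

For the other term we use the notation of Appendix~\ref{app:lower} with $n=T+2$. One player chooses $(x,t)$ with $\|x\|\le D/3$ and $|t|\le D/3$. It minimizes $-Gt$ subject to the single block of equalities
\[
\big(A_B(x-z),\ 6\delta t/D\big)=0 .
\]
At the output, let $\varrho=\|A_B(x-z)\|$. A violation of at most $\delta$ forces $6t/D\le\sqrt{1-\varrho^2/\delta^2}\le1-\varrho^2/(2\delta^2)$. The deviation $(z,D/6)$ has violation exactly $\delta$, so it is allowed. By~\eqref{eq:chain},
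\[
\epsilon\ge G\Big(\frac D6-t\Big)\ge\frac{GD\varrho^2}{12\delta^2}\ge\frac{GD}{768\,n^2}\Big(\frac{BD}{\delta}\Big)^2 .
\]
Solving for $n$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:box}}
Assume first that $\alpha>0$, and put $\kappa=\ell/\alpha\ge1$. For $r\in g(X)$, let $x(r)$ be the unique solution of the VI for $v$ on $\{x\in X:g(x)=r\}$. The variational equilibrium is $x(0)$. Applying~\eqref{eq:chi} to one nonzero column shows that $B\chi\ge1$.

\begin{lemma}\label{lem:prox}
For all $r\in g(X)$, we have $\|x(r)-x(0)\|\le\kappa\chi\|r\|$.
\end{lemma}
\begin{proof}
Let $w=x(r)-x(0)$, so that $Aw=r$. Among the vectors $h$ with $Ah=r$ and with each $h_i$ between $0$ and $w_i$, take the one of least norm. Consider the polyhedron
\[
\mathcal P=\{h':Ah'=r,\ \ h'_ih_i\ge0\text{ for all }i,\ \ h'_i=0\text{ whenever }h_i=0\},
\]
which contains $h$. If $\mathcal P$ had a nonzero recession direction $k$, then $h-tk$ would be a candidate of smaller norm for small $t>0$. So $\mathcal P$ is a polytope. Its vertices are supported on linearly independent columns of $A$, and~\eqref{eq:chi} gives $\|h\|\le\chi\|r\|$.

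Since $X$ is a box, it contains both $x(0)+(w-h)$ and $x(r)-(w-h)$. Since $A(w-h)=0$, these points are feasible for the VIs that define $x(0)$ and $x(r)$, respectively. Adding the two VI inequalities gives $\ip{v(x(r))-v(x(0))}{w-h}\le0$. Therefore
\[
\alpha\|w\|^2\le\ip{v(x(r))-v(x(0))}{h}\le\ell\|w\|\,\chi\|r\|.\qedhere
\]
\end{proof}

\paragraph{Proof of (i).} Suppose that $y\in X$ satisfies $\|y-x(0)\|\le R\le D$. Let $X'$ be the intersection of $X$ with the ball of radius $2R$ around $y$. This set contains the feasible point $x(0)$. By Remark~\ref{rem:general}, we may apply Theorem~\ref{thm:upper}(i) on $X'$ with
\[
D'=4R,\qquad G'=4G,\qquad \delta'=\frac{R}{4\kappa\chi},\qquad \epsilon'=\frac{\alpha R^2}{16},\qquad\Lambda'=\frac{G'D'}{\delta'} .
\]
These values satisfy $\ell D'\le G'$, $\delta'\le BD'$ and $\epsilon'\le G'D'$. We obtain an $(\epsilon',\delta')$-KKT triple $(\bar x,\bar\lambda,r)$, where $r=g(\bar x)$ because all constraints are equalities. The cost is $O(\kappa B\chi\log(2+G/(\alpha R)))$ evaluations.

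By Lemma~\ref{lem:prox}, $\|x(r)-x(0)\|\le R/4$, so $x(r)\in X'$. Since $A(\bar x-x(r))=0$, stationarity gives $\ip{v(\bar x)}{\bar x-x(r)}\le\epsilon'$. The VI for $x(r)$ gives $\ip{v(x(r))}{\bar x-x(r)}\ge0$. By strong monotonicity, $\|\bar x-x(r)\|\le\sqrt{\epsilon'/\alpha}=R/4$. Hence $\|\bar x-x(0)\|\le R/2$.

Start from any point of $X$ with $R=D$, and repeat this step $\lceil\log_2(1/\eta)\rceil$ times. Every round has $R\ge\eta D$, and $G/(\alpha D\eta)\ge2$. The bound in (i) follows.

\paragraph{Proof of (ii).} Fix $x^\circ\in X$ and let $\mu=\epsilon/D^2$. Apply (i) to the map $v(x)+\mu(x-x^\circ)$. This map is $\mu$-strongly monotone, $(\ell+\mu)$-Lipschitz and bounded by $G+\mu D\le2G$. Its variational equilibrium $x_\epsilon$ is feasible, and for every feasible $y$ it satisfies
\[
\ip{v(x_\epsilon)}{x_\epsilon-y}\le\mu\ip{x_\epsilon-x^\circ}{y-x_\epsilon}\le\epsilon .
\]
Substituting these constants into the bound in (i) gives the bound in (ii). \qed

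\end{document}
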